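\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\newcommand{\rest}{\mathbin{\upharpoonright}}

\begin{document}
\title{Kolmogorov complexity on a Turing cone:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muchnik, Mezhirov, Shen and Vereshchagin showed that a Borel property of the relativized complexity function $K^A$, if it is insensitive to bounded changes, has the same truth value for all sufficiently powerful oracles~$A$. The known proofs rest on Borel determinacy, and hence on Martin's transfinite tower of auxiliary games. We give a short self-contained proof in ZFC that uses a single game, which is open for one of the players after its first step. The players in this game bargain over the gates of a circuit that computes the property. The bargaining rule comes from Martin's proof; its coverings and inverse limits are replaced by one recursive formula and one lemma.
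\end{abstract}

\section{The circuit game}
\label{sec:game}

Let $\mathcal F$ be the space of functions from binary strings to $\mathbb N$, with the product topology. A property $\alpha\subseteq\mathcal F$ is \emph{$O(1)$-stable} if it does not distinguish between functions whose difference is bounded. We identify oracles with infinite binary sequences and fix a universal oracle machine. Then $K^A\in\mathcal F$ denotes Kolmogorov complexity relative to~$A$. It may be plain, prefix, decision, monotone or a priori complexity. (For the last one, let $K^A(w)$ be the least integer $l$ such that the a priori probability of $w$ exceeds $2^{-l}$.)

Here is the main result of~\cite{mmsv}.

\medskip
\textbf{Proposition}. \emph{For every $O(1)$-stable Borel property $\alpha$ there is an oracle $A_0$ such that $\alpha(K^A)$ has the same truth value for all $A\ge_T A_0$.}
\medskip

The proof quotes no determinacy theorem. The sources of its ingredients are given in Section~\ref{sec:discussion}.

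\medskip
\textbf{Proof}. Put $\Phi=\{A\mid \alpha(K^A)\}$. A finite computation asks finitely many questions, so the sets $\{A\mid K^A(w)\le l\}$ are open, and $\Phi$ is Borel. If $A\equiv_T B$, then $K^A=K^B+O(1)$, so $\Phi$ is closed under Turing equivalence. This is all we need to know about complexity.

\medskip
\textbf{The circuit}. Represent $\Phi$ by a countable circuit with inputs $x_0,x_1,\ldots$ and {\sc nand} gates. A gate has a set of \emph{arguments} (inputs or other gates, possibly infinitely many), and its value is~$1$ exactly when some argument has value~$0$. The nodes carry a well-order $\prec$ in which the inputs come first, in their natural order, and every gate comes after its arguments.

Every Borel set has such a circuit. A gate with one argument computes the set $\{x\mid x_i=0\}$, or the complement of a set already computed. Given a sequence of circuits, list their gates one circuit after another and add a gate whose arguments are their outputs; this computes the complement of the intersection.

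Add gates without arguments, if necessary, to have infinitely many gates. Number the nodes so that $x_i$ is node $2i+1$, the gates are the even numbers, and the output gate is~$0$. Thus $\mathbb N$ has two orders: $\prec$ is the order of evaluation, and $<$ will be the order of play.

\medskip
\textbf{Tables}. A \emph{table} is a partial function that assigns \emph{entries} to nodes. The possible entries are defined by recursion along~$\prec$. An entry at an input is a bit. For a gate $n$, let $P_n$ be the set of all nonempty finite tables with domain contained in $\{m\mid m\prec n\}$. An entry at $n$ is a pair
$$
(X,p),\qquad\text{where } X\subseteq P_n \text{ and } p\in X\cup\{\varnothing\}.
$$
If $p\ne\varnothing$, this entry is a \emph{pick} of $p$ and \emph{claims} the value~$1$. If $p=\varnothing$, it is a \emph{pass} and claims the value~$0$. A bit at an input claims itself.

Let $t$ be a table and $n$ a gate. If $t$ claims $0$ at some argument of $n$, take the $<$-least such argument~$j$ and define the \emph{certificate}
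$$
c_n(t)=t\rest\{m\mid m\le j,\ m\prec n\}\in P_n .
$$
If there is no such argument, let $c_n(t)=\varnothing$. In both cases $c_n(t)$ depends only on the entries at nodes $m\prec n$.

\medskip
\textbf{The game}. Alice and Bob build a table $y$ on all of $\mathbb N$, writing $y(k)$ at step $k=0,1,2,\ldots$ Step $k$ is \emph{forced} if some entry $y(m)$ with $m<k$ is a pick of a table $p$ defined at~$k$. In that case $y(k)=p(k)$, for the least such~$m$. If the step is not forced and $k$ is an input, its owner writes a bit; Alice owns $x_0,x_2,\ldots$ and Bob owns $x_1,x_3,\ldots$ If the step is not forced and $k$ is a gate, Alice offers a set $X\subseteq P_k$, Bob answers with some $p\in X\cup\{\varnothing\}$, and $y(k)=(X,p)$.

A pass $y(n)=(X,\varnothing)$ is a \emph{foul} if $c_n(y)\ne\varnothing$. It is Bob's foul if $c_n(y)\in X$ (he declined the certificate), and Alice's foul otherwise (she did not offer it). The foul and its owner become known at step $\max(n,j)$, with $j$ as above. The owner of the first foul to become known loses; in a tie, the foul with the least $n$ counts. If there are no fouls, Alice wins when $y(0)$ claims $1$ and Bob wins when it claims~$0$.

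\medskip
\textbf{Why somebody has a winning strategy}. After step $0$, one player (the defender) wins all plays without fouls, and the other (the attacker) can win only at a finite step. If the attacker has no winning strategy, the defender can stay forever in positions from which the attacker has none, and thereby wins. So one of them has a winning strategy after each outcome of step~$0$. Now either Alice has an initial offer after which she wins whatever Bob answers, or Bob has a winning answer to every offer.

Fix a winning strategy $\sigma$ and call its owner $W$. By a \emph{position of length $n$} we mean any table with domain $\{0,\ldots,n-1\}$. Extend $\sigma$ arbitrarily to the positions that cannot occur and to those where the next step is forced. An entry at node $n$ \emph{agrees with $\sigma$ at} a position $r$ of length $n$ if the part of it that $W$ chooses is the one prescribed by $\sigma$ at~$r$.

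\medskip
\textbf{How to fill one gate}. Let $n$ be a gate and $r$ a position of length~$n$. Call $p\in P_n$ \emph{available} at $r$ if some pick of $p$ agrees with $\sigma$ at~$r$. Define a pass $d(r)=(X,\varnothing)$ as follows.
\begin{itemize}
\item If $W$ is Alice, $X$ is her offer at $r$. This is the set of all available tables.
\item If $W$ is Bob, $X$ is the set of all unavailable tables in $P_n$. His strategy must pass on this offer, since a table it picked would be available.
\end{itemize}
For available $p$, choose a pick $e(r,p)$ of $p$ that agrees with $\sigma$ at~$r$. For unavailable $p$, and for $p=\varnothing$, put $e(r,p)=d(r)$. Then $e(r,p)$ always agrees with $\sigma$ at~$r$. Moreover, for every table $y$ on $\mathbb N$,
\begin{equation}\label{eq:blame}
\text{if $y(n)=e(r,c_n(y))$ and this entry is a foul, then it is $W$'s foul.}
\end{equation}
Indeed, in this case $c_n(y)$ is unavailable. So it lies outside $X$ if $W$ is Alice, and inside $X$ if $W$ is Bob.

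\medskip
\textbf{How to fill all the gates}. To use $e$ at a gate $n$ we need the certificate, which depends on the nodes $m\prec n$, and a position, which consists of the nodes $m<n$. We fill the gates in the order $\prec$, so the certificate is known. We guess the position by applying the same procedure to the part of it that is already filled.

Formally, let $N\le\infty$, and let $t$ be a table whose domain consists of all inputs less than $N$ and some gates less than~$N$. Its \emph{completion} $[t]_N$ is the table $s\supseteq t$ obtained by visiting the remaining gates $n<N$ in the order $\prec$ and setting
\begin{equation}\label{eq:fill}
s(n)=e\bigl(r_n(s),\,c_n(s)\bigr),\qquad\text{where}\quad
r_n(s)=\bigl[\,s\rest\{m\mid m<n,\ m\prec n\}\,\bigr]_n .
\end{equation}
This is a definition by recursion on $N$. The entries of $s$ used on the right are already filled when $n$ is visited, the restricted table contains all inputs less than $n$, and $[\,\cdot\,]_n$ is already defined because $n<N$. We call the position $r_n(s)$ the \emph{forecast} at~$n$. The same formula defines the forecast at an input $n$, and then it depends only on the inputs less than~$n$.

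A forecast can be wrong, but only at a step where the players have nothing to decide.

\medskip
\textbf{Lemma}. \emph{Let $x$ assign bits to all the inputs, and let $y=[x]_\infty$. If step $k$ is not forced in $y$, then $r_k(y)=y\rest\{0,\ldots,k-1\}$.}
\medskip

\textbf{Proof of the Lemma}. Put $z=r_k(y)$, and suppose that $m$ is the $\prec$-least node less than $k$ with $z(m)\ne y(m)$. The entries of $z$ at nodes that $\prec$-precede $k$, including all inputs less than $k$, were copied from~$y$. Hence $k\prec m$, and $m$ is a gate filled by rule~\eqref{eq:fill} in both tables.

By the choice of $m$, the tables $z$ and $y$ coincide on $\{i\mid i<k,\ i\prec m\}$. So they give the same forecast $r$ at $m$, and it is their certificates at $m$ that differ. These would be equal if $y$ claimed $0$ at some argument $j<k$ of~$m$. Therefore $c_m(z)=\varnothing$, while $c_m(y)$ comes from an argument $j\ge k$. As $k\le j$ and $k\prec m$, the table $c_m(y)$ is defined at~$k$. Step $k$ is not forced, so $y(m)$ is not a pick of this table. Thus $y(m)=d(r)=z(m)$, a contradiction.~$\Box$

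\medskip
\textbf{The oracle}. If $W$ owns the input $x_i$, the forecast at node $2i+1$ depends only on $x_0\ldots x_{i-1}$. Let $f(x_0\ldots x_{i-1})$ be the bit that $\sigma$ prescribes at this forecast. So $f$ maps binary strings of even length (for Alice) or odd length (for Bob) to bits. Let $A_0$ be an oracle that encodes~$f$.

Take any sequence $x$ in which $W$'s bits are given by $f$, and put $y=[x]_\infty$. Then $y$ is a play in which $W$ follows~$\sigma$. Indeed, every table picked in $y$ is a certificate $c_n(y)\subseteq y$, so the forced steps obey the rules. At every other step the entry agrees with $\sigma$ at the forecast, which by the Lemma is the actual position.

So $W$ wins this play. By~\eqref{eq:blame} all its fouls belong to $W$, and hence there are none. It follows that a gate claims $1$ exactly when its certificate is nonempty, that is, when one of its arguments claims~$0$. By induction along $\prec$, every node claims its true value on~$x$. Looking at the output gate, we get
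\begin{equation}\label{eq:win}
x\in\Phi\quad\Longleftrightarrow\quad W\text{ is Alice}.
\end{equation}

Finally, let $A\ge_T A_0$. Form $x$ by using the bits of $A$ at the inputs of $W$'s opponent and following $f$ at the inputs of~$W$. Then $x\equiv_T A$. By~\eqref{eq:win} and the invariance of $\Phi$, the property $\alpha(K^A)$ holds if and only if $W$ is Alice, and this does not depend on~$A$.~$\Box$

\section{Discussion}
\label{sec:discussion}

The following remarks separate what is borrowed from what is new.

\medskip
\textbullet\quad
Two proofs of the Proposition appear in~\cite{mmsv}. One applies Borel determinacy~\cite{martin75,martin85} to a game in which the players enumerate decompressors. The other applies Martin's cone lemma~\cite{martin68}, together with Borel determinacy, to the set~$\Phi$. Both take only a few lines once Borel determinacy is granted, because that theorem contains all the difficulty. Our first and last paragraphs follow the second proof. The simplification lies between them, in the part that those proofs cite.

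\medskip
\textbullet\quad
The closest earlier work is therefore Martin's inductive proof of Borel determinacy~\cite{martin85}; see also \cite[Section~20]{kechris} and the formalization~\cite{manthe}. The simplest version known to me is the one presented by Buffard, Levrel and Mayo~\cite{blm}. It follows Martin's book~\cite{martinbook} and uses ideas of Martin, Moschovakis and Hurkens. (I know Hurkens's contribution only at second hand.)

Our treatment of a single gate is their treatment of a single closed set \cite[Lemma~7]{blm}. Picks, passes and fouls correspond to challenges, acceptances and taboos, and the device of offering Bob everything he never picks is taken from there. The idea of handling countably many closed sets in one auxiliary game goes back to Martin's first proof~\cite{martin75}, which uses a priority construction. The attacker and defender argument is that of Gale and Stewart~\cite{gs}. Circuits are a standard form of Borel codes; see \cite{sipser,leach}. The forecasts resemble the finite guesses in the method of true stages~\cite{dght}, though no result of that theory is used.

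\medskip
\textbullet\quad
The new ingredients are rule~\eqref{eq:fill} and the Lemma, which allow all levels of the circuit to be played in one game. The inductive proof needs much more at this point. It defines coverings of game trees, each with a map on positions, a continuous map on strategies and a lifting condition. It checks that the construction for a closed set is such a covering and can be made trivial on any given number of levels. It composes coverings, builds inverse limits of them and verifies lifting for the limit. Then it proves a statement stronger than determinacy, for all game trees, by induction on Borel rank.

None of these steps occurs above. There are no intermediate games, and only one strategy is ever translated. Nor do we have to arrange that picked tables are legal positions or are compatible with each other. In the plays we use, they are all pieces of the one table~$y$. Recursion along $\prec$ remains, but an entry of a completion is never revised, so nothing has to be checked at limit stages.

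\medskip
\textbullet\quad
Turing invariance was not used before~\eqref{eq:win}. So the same argument proves that every Borel game in which two players alternately choose bits is determined: $f$ is a winning strategy for~$W$. Martin's method also gives unravelings of Borel sets in arbitrary game trees. The Proposition does not need these, and we do not construct them.

\medskip
\textbullet\quad
The sets $P_n$ are very large, since their definition iterates the power set operation along~$\prec$. Some strong use of set theory is unavoidable. Friedman~\cite{friedman} showed that Zermelo set theory does not prove the Borel cone theorem, which says that every Turing-invariant Borel set contains or is disjoint from some cone $\{A\mid A\ge_T A_0\}$. The second example below shows that the Proposition implies this theorem.

\section{Examples}
\label{sec:examples}

Neither example is needed for the proof.

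\subsection*{A wrong forecast}

Let $\Phi$ be the set of sequences that contain a zero. (It is not Turing-invariant, but the game still makes sense.) The arguments of gate $0$ are all the inputs. The other gates have no arguments and come after gate $0$ in the order~$\prec$. Alice wins by offering the whole of~$P_0$. If Bob picks, the output claims $1$ and no foul is possible. If he passes, she writes $0$ at node $1$, and his pass becomes his foul.

The forecast at node $1$ is made before any zero is seen, so it consists of the pass $(P_0,\varnothing)$. Hence $f$ tells Alice to play $x_0=0$. In the completion of a sequence that starts with this zero, gate $0$ has the certificate $\{1\mapsto0\}$, and its entry is a pick of that certificate. So the forecast was wrong. But the pick that makes it wrong also forces step~$1$, and Alice's move is legitimate anyway. No later step is forced, and all later forecasts are correct.

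\subsection*{Turing-invariant sets as properties of complexity}

Let $C$ denote plain complexity. \emph{Every Turing-invariant Borel set $\Phi$ has the form $\{A\mid\alpha(C^A)\}$ for some $O(1)$-stable Borel property~$\alpha$.} Thus the Proposition for plain complexity is equivalent to the Borel cone theorem.

To see this, let $\alpha$ consist of all $g\in\mathcal F$ such that $g=C^A+O(1)$ for some $A\in\Phi$. This property is clearly stable.

\textbf{Why $\alpha$ defines $\Phi$}. Chaitin's theorem~\cite{chaitin}, relativized to $B$, says that a sequence is $B$-computable if its $n$-bit prefixes have complexity $C^B$ at most $\log_2 n+O(1)$. The prefixes of $A$ satisfy this bound for $C^A$. So $C^A=C^B+O(1)$ implies $A\le_T B$ and, by symmetry, $A\equiv_T B$. Hence $\alpha(C^B)$ holds exactly when $B\in\Phi$.

\textbf{Why $\alpha$ is Borel}. It is the projection of the Borel set $\{(g,A)\mid A\in\Phi,\ g=C^A+O(1)\}$. The section over each $g$ lies within one Turing degree and is therefore countable. By the Lusin--Novikov theorem \cite[Theorem~18.10]{kechris}, a Borel subset of a product of Polish spaces with countable sections has a Borel projection.

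\end{document}
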